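\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\env}{\operatorname{env}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Price of Averaging for Gradient Descent with Long Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case objective gap of standard iterate averages of gradient descent on smooth convex functions of unrestricted dimension, when the predetermined stepsizes are optimized for the average. Let $p=\log_2(1+\sqrt2)\approx1.2716$, so that the optimal rate of the last iterate is the silver rate $\Theta(N^{-p})$. We show that the optimal rate of the uniform average, over all real stepsizes, is $\Theta(N^{-2p/(1+p)})$, about $N^{-1.1195}$. More generally, for weights proportional to $(k+1)^\alpha$ with $0\le\alpha\le0.23$, the optimal exponent is the harmonic mean of $p$ and $1+\alpha$. For these weights, the strict loss from averaging found by Luner and Grimmer is therefore polynomial, and no choice of stepsizes recovers the silver rate. The comparison reverses when one stepsize sequence must serve every stopping time. There the last iterate has optimal exponent $2p/(1+p)$, while for $\alpha\ge0.26$ we construct positive stepsizes whose average converges at rate $O(N^{-1.252})$. We also prove that no nonnegative sequence gives these averages an exponent above $1.2534$. Our lower bounds take theorems of Jeong and Hong on unaveraged iterates as input.
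\end{abstract}

\section{Introduction}
Averages of iterates are a standard output of first-order methods. The usual choices are the uniform average~\cite{PJ} and averages with polynomially growing weights~\cite{SZ,LSB}, both of which can be maintained with one extra vector. We consider them for gradient descent,
\begin{equation}\label{eq:GD}
x_{k+1}=x_k-\frac{h_k}{L}\nabla f(x_k)\ ,
\end{equation}
where $f$ is convex and $L$-smooth, $x_0$ is within distance $D$ of a minimizer, and the stepsizes $h=(h_0,\dots,h_{N-1})$ are fixed in advance.

Luner and Grimmer~\cite{LG} proved that if the stepsizes are positive and the worst-case gap of $x_N$ equals $LD^2/(4\sum h_k+2)$, then every other convex combination of the iterates is strictly worse. This covers the silver stepsizes of Altschuler and Parrilo~\cite{AP}, whose last iterate converges at rate $O(N^{-p})$ with $p=\log_2(1+\sqrt2)$. The proof in~\cite{LG} uses a Huber function on which the gaps of all iterates lie within a factor of two of each other, so it cannot exhibit a loss larger than two. It also leaves open whether stepsizes designed for the average could avoid the loss. This raises a first question:
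\begin{quote}
\emph{How fast can a standard average converge if the stepsizes are chosen in its favor?}
\end{quote}
Theorem~\ref{thm:main1} answers this up to constant factors for the uniform average and for a range of polynomial weights. The answer is polynomially slower than the silver rate.

The comparison in~\cite{LG} is made at a known horizon $N$. Kornowski and Shamir~\cite{KS} asked what a single infinite stepsize sequence can guarantee at every stopping time. For the last iterate, the optimal such \emph{anytime} exponent is $q=2p/(1+p)\approx1.1195$, by the construction of Zhang et al.~\cite{ZLDC} and the lower bound of Ye and Liu~\cite{YL}. The obstruction is the overshoot that follows a long step, and an average dilutes this overshoot. So we also ask:
\begin{quote}
\emph{How much can a standard average gain over the last iterate if the stopping time is unknown?}
\end{quote}
Theorem~\ref{thm:main2} shows that the gain is polynomial. For nonnegative stepsizes, it locates the optimal exponent of the linearly weighted average, among others, to within $0.0014$.

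We build on two lines of work. Grimmer, Shu, and Wang~\cite{GSW} and Zhang and Jiang~\cite{ZJ} developed rules for joining stepsize sequences. In the other direction, Tsai et al.~\cite{TFZH}, Ma and Chen~\cite{MC}, Jung, Cho, and Yun~\cite{JCY}, and Ye and Liu~\cite{YL}, among others, proved lower bounds over all positive or nonnegative stepsizes. The strongest fixed-horizon result is due to Jeong and Hong~\cite{JH}, who proved an $\Omega(N^{-p})$ bound for the last and the best iterate under arbitrary real stepsizes. These lower bounds concern individual iterates, and at a known horizon they stop at the silver rate. Uniform averaging is known to be suboptimal in other settings, such as strongly convex stochastic optimization~\cite{RSS} and least squares under source conditions~\cite{MNR}. The extrapolation results of~\cite{LG} have been continued by Liu~\cite{Liu}. We know of no earlier result separating the optimal rate of an average from the silver rate.

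\subsection{Our Contributions}
By rescaling, we take $L=D=1$. Let $\mathfrak F$ be the set of all such instances $(x_0,f)$ in all finite dimensions. For weights $\sigma$ in the simplex $\Delta_{N+1}$, write $x_\sigma=\sum_{k=0}^N\sigma_kx_k$ and
\[
\E(\sigma,h)=\sup_{(x_0,f)\in\mathfrak F}\ f(x_\sigma)-\inf f\ .
\]
We write $\E_N^\alpha(h)$ for this quantity when $\sigma_k$ is proportional to $(k+1)^\alpha$. Thus $\alpha=0$ is the uniform average and $\alpha=1$ is the linearly weighted one.

\begin{theorem}[The Optimal Rate of an Average]\label{thm:main1}
Fix $0\le\alpha\le0.23$. Then
\[
\inf_{h\in\R^N}\E_N^\alpha(h)=\Theta\left(N^{-\frac{2p(1+\alpha)}{p+1+\alpha}}\right),
\]
and positive stepsizes attain this order. In particular, the optimal rate of the uniform average is $\Theta(N^{-q})$.
\end{theorem}

\begin{theorem}[The Anytime Gain from Averaging and Its Limit]\label{thm:main2}
\leavevmode
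\begin{enumerate}
\item[(i)] There is one infinite sequence $h$ of positive stepsizes such that $\E_N^\alpha(h)=O(N^{-1.252})$ for each fixed $\alpha\ge0.26$.
\item[(ii)] If $\alpha\ge0$ and an infinite sequence $h$ of nonnegative stepsizes has $\E_N^\alpha(h)=O(N^{-e})$, then $e\le q^2<1.2534$.
\end{enumerate}
\end{theorem}

So at a known horizon, the best uniform average is worse than the best last iterate by a factor of order $N^{p-q}\approx N^{0.152}$. With an unknown horizon, linear weights raise the exponent from $1.1195$ to at least $1.252$, but with nonnegative stepsizes they cannot raise it to $p$.

\begin{remark}
These are statements about weights that are prescribed without reference to the stepsizes. Weights adapted to the stepsizes can always achieve $O(N^{-p})$, by selecting the end of the last completed silver pattern.
\end{remark}

\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:lower} proves the lower bound in Theorem~\ref{thm:main1}. Section~\ref{sec:upper} constructs the stepsizes for Theorems~\ref{thm:main1} and~\ref{thm:main2}(i). Section~\ref{sec:ceiling} proves Theorem~\ref{thm:main2}(ii).

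\section{Preliminaries and Moreau Envelopes}\label{sec:prelim}
Let $\rho=1+\sqrt2=2^p$. The notation $A\lesssim B$ means $A\le CB$, where $C$ may depend on the constants in the hypotheses but not on $N$ or the instance. By rescaling, an instance with initial distance at most $D$ has gap at most $D^2\E(\sigma,h)$ at $x_\sigma$.

For a closed proper convex function $\Phi$, the Moreau envelope is
\[
\env\Phi(x)=\min_z\ \Phi(z)+\tfrac12\|x-z\|^2\ .
\]
It is convex and $1$-smooth, with the same minimizers and minimum value as $\Phi$. The minimizing $z$ is the \emph{proximal point} of $x$, and $\nabla\env\Phi(x)=x-z\in\partial\Phi(z)$. Every convex $1$-smooth $f$ is such an envelope, with $\Phi^*=f^*-\frac12\|\cdot\|^2$. Along gradient descent on $f=\env\Phi$, we write
\[
g_k=\nabla f(x_k),\qquad z_k=x_k-g_k,\qquad \Phi_k=\Phi(z_k)=f(x_k)-\tfrac12\|g_k\|^2\ .
\]
We will use two elementary facts.
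\begin{enumerate}
\item[(E1)] If $\Psi\ge\Phi$, with equality at the proximal point of $x$ for $\Phi$, then this point is also the proximal point of $x$ for $\Psi$.
\item[(E2)] Let $f$ be convex and $1$-smooth with $f(0)=\min f=0$, and let $f/2=\env\Phi$. Then $\Phi\le\frac12\|\cdot\|^2$, and the proximal point $z$ of any $x$ has $\Phi(z)\ge f(x)/4$.
\end{enumerate}
The first is immediate from the definition. For the second, $f/2\le\frac14\|\cdot\|^2$ gives $\Phi^*\ge\frac12\|\cdot\|^2$. Moreover, $\Phi(z)=f(x)/2-\|\nabla f(x)\|^2/8$ and $\|\nabla f(x)\|^2\le2f(x)$. Note that stepsizes $h$ on $f/2$ produce the same iterates as stepsizes $h/2$ on $f$.

\subsection{Known Lower Bounds for Unaveraged Iterates}
For $h\in\R^n$ and $\kappa>1$, let $A_\kappa(h)$ be the supremum of $\|x_n-x_\star\|/\|x_0-x_\star\|$ over all $1$-smooth, $1/\kappa$-strongly convex functions with minimizer $x_\star$ and all $x_0\ne x_\star$.

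\begin{theorem}[Jeong and Hong~\cite{JH}]\label{thm:JH}
There are absolute constants $c,C>0$ such that the following hold for every $n\ge1$ and $h\in\R^n$.
\begin{enumerate}
\item[(a)] Some $(x_0,f)\in\mathfrak F$ has $f(x_k)-\inf f\ge cn^{-p}$ for all $0\le k\le n$.
\item[(b)] $A_\kappa(h)\ge c$ for $\kappa=(n+1)^p$.
\item[(c)] If $\kappa>1$ and $A_\kappa(h)<1$, then $\#\{k:h_k\ge\lambda\}\le Cn\lambda^{-1/p}$ for all $0<\lambda\le\kappa$.
\end{enumerate}
\end{theorem}
Parts (b) and (c) are Proposition 2.1 (at this value of $\kappa$) and Theorem 2.2 of the original version of~\cite{JH}, whose main theorem concerns the last iterate. Part (a) is the best-iterate form of that theorem, from the revised version. Section~\ref{sec:lower} uses only (a), and Section~\ref{sec:ceiling} uses only (b) and (c).

\section{Averaging is Polynomially Worse than the Last Iterate}\label{sec:lower}
Write $\Sigma_n=\sigma_0+\dots+\sigma_n$. Our lower bound only needs the early iterates to carry enough weight.

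\begin{theorem}\label{thm:lower}
Fix $\beta\ge1$ and $c>0$. If $\sigma\in\Delta_{N+1}$ has $\Sigma_n\ge c(n/N)^\beta$ for $1\le n\le N$, then every $h\in\R^N$ has
\[
\E(\sigma,h)\gtrsim N^{-2p\beta/(p+\beta)}\ ,
\]
with a constant depending only on $\beta$ and $c$.
\end{theorem}
Taking $\beta=1+\alpha$ gives the lower bound in Theorem~\ref{thm:main1}. Taking $\beta=1$ shows that all nonincreasing weights have error $\Omega(N^{-q})$.

The idea is as follows. Suppose one coordinate, along which $f$ has slope $\eta$, stays at a constant distance from its optimal value for $n$ steps and then lands exactly on that value. The average is then displaced by about $\Sigma_n$, which costs about $\eta\Sigma_n$ provided $\Sigma_n\gtrsim\eta$. Theorem~\ref{thm:JH}(a) will let us hold a coordinate in place with $\eta\approx n^{-p}$. The difficulty is the landing, since a later overshoot could cancel the displacement.

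\subsection{Holding a Coordinate in Place}
Fix $h\in\R^N$. An \emph{$(n,\eta)$-screen of radius $R$} is a convex function $\Phi$ with $\Phi(0)=\min\Phi=0$, together with a point $\|x_0\|\le R$, such that gradient descent on $\env\Phi$ has $\Phi_k\ge\eta$ for all $k<n$.

Replacing $(\Phi,x_0)$ by $(\lambda^2\Phi(\cdot/\lambda),\lambda x_0)$ multiplies $\eta$ by $\lambda^2$ and $R$ by $\lambda$. By (E2) and Theorem~\ref{thm:JH}(a) applied to $h/2$, there is an absolute $c_0>0$ such that
\begin{equation}\label{eq:screen}
\text{an $(n,c_0n^{-p})$-screen of radius one exists for every $1\le n\le N$.}
\end{equation}

Given an $(n,\eta)$-screen, add a scalar coordinate $y$ and define
\begin{equation}\label{eq:Psi}
\Psi(x,y)=\max\{\Phi(x),\eta y\},\qquad \Psi_s=\max\{\Psi,\eta s\}\quad(s\ge0).
\end{equation}
Both are minimized at the origin, with values $0$ and $\eta s$. Both envelopes are at least $\eta y-\eta^2/2$.

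\begin{lemma}\label{lem:hold}
These functions have the following properties.
\begin{enumerate}
\item[(i)] Gradient descent on $\env\Psi$ from $(x_0,1)$ has $y_k=1$ for all $k\le n$.
\item[(ii)] At the proximal point of $(x,y)$ for $\Psi$, the value of $\Psi$ is at least $\eta(y-\eta)$.
\item[(iii)] If $y\ge s+\eta$, then $\nabla\env\Psi_s(x,y)=\nabla\env\Psi(x,y)$. If $y=s$, then $\partial_y\env\Psi_s(x,y)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), if $y_k=1$ and $\Phi_k\ge\eta$, then (E1) shows that the gradient is $(g_k,0)$, and we induct. For (ii), $\Psi$ is nondecreasing and $\eta$-Lipschitz in $y$, and so is its envelope. Hence the proximal point has last coordinate at least $y-\eta$. The first claim of (iii) follows from (ii) and (E1). For the second, the value $s$ minimizes $\Psi_s(x',\cdot)$ for every $x'$, so the proximal point of $(x,s)$ has last coordinate $s$.
\end{proof}

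\subsection{Stopping a Coordinate without Overshoot}
We obtain an exact landing by using $\Psi$ itself as a second screen and turning that screen on continuously.

\begin{lemma}\label{lem:stop}
Suppose an $(n,\eta)$-screen of radius one exists, with $n\le N$ and $0<\eta\le1/4$. Then for each $\sigma\in\Delta_{N+1}$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\E(\sigma,h)\ge\eta(\Sigma_n-2\eta)/40$;
\item[(ii)] a $(\tau,\eta/8)$-screen of radius one exists for some $\tau$ with $1/(4\eta)\le\tau\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Run gradient descent on $\env\Psi$ from $(x_0,1)$. If $y_k\ge1/2$ for all $k\le N$, the average has gap at least $\eta/2-\eta^2/2$. The squared initial distance is at most $2$, so (i) holds.

Otherwise, let $\tau$ be the first index with $y_\tau<1/2$. By Lemma~\ref{lem:hold}(ii), $\Psi$ is a $(\tau,\eta/4)$-screen of radius $\sqrt2$. If $\tau\ge1/(4\eta)$, rescaling gives (ii). So assume $\tau<1/(4\eta)$, and rescale $\Psi$ to a $(\tau,\eta)$-screen $(\Phi',x_0')$ of radius $\sqrt8$.

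For $\lambda\in[0,1]$, consider the function $\Phi(x)+\Phi'(x')$ with initial point $(x_0,\lambda x_0')$. It is an $(n,\eta)$-screen for every $\lambda$, and a $(\tau,\eta)$-screen for $\lambda=1$. From now on, let $\Psi$, $\Psi_s$, and $y_k$ refer to~\eqref{eq:Psi} built from this screen. The quantity $\min_{k\le\tau}y_k$ is continuous in $\lambda$, because only the initial point varies. At $\lambda=0$, the variable $x'$ stays at the origin and we recover the first trajectory, so this minimum is below $1/2$. At $\lambda=1$, it equals one by Lemma~\ref{lem:hold}(i). Fix $\lambda$ at which it equals $1/2$.

The sequence $\min\{3/4,y_0,\dots,y_k\}$ now falls by $1/4$ in fewer than $1/(4\eta)$ steps, so one step lowers it by more than $\eta$. That is, some $t\le\tau$ has
\[
1/2\le y_t\le3/4\qquad\text{and}\qquad y_k\ge y_t+\eta\quad\text{for all }k<t\ .
\]
Replace $\Psi$ by $\Psi_s$ with $s=y_t$. By Lemma~\ref{lem:hold}(iii), the iterates up to index $t$ are unchanged, and $y_k=s$ for all $k\ge t$, whatever the later stepsizes are. Thus $y_k\ge s$ for every $k$, and $y_k=1\ge s+1/4$ for $k\le n$. The gap of the average is therefore at least
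\[
\eta\sum_{k=0}^N\sigma_k(y_k-s)-\frac{\eta^2}{2}\ge\frac{\eta(\Sigma_n-2\eta)}{4}\ .
\]
The squared initial distance is at most $1+8+1=10$, which gives (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $n_1=\lceil N^{\beta/(p+\beta)}\rceil$, so that $(n_1/N)^\beta\ge n_1^{-p}$. Let $\eta_1=\min\{c_0,c/4,1/4\}\,n_1^{-p}$. Start from~\eqref{eq:screen}, and apply Lemma~\ref{lem:stop} repeatedly until its first alternative holds. This produces $(n_i,\eta_i)$-screens with
\[
\eta_{i+1}=\eta_i/8,\qquad N\ge n_{i+1}\ge1/(4\eta_i)\ge n_1\ ,
\]
so the process stops at some $i$. Since $\Sigma_{n_i}\ge\Sigma_{n_1}\ge4\eta_i$, we obtain $\E(\sigma,h)\ge\eta_i\Sigma_{n_i}/80$.

If $i=1$, this is $\gtrsim n_1^{-2p}$. If $i>1$, then $\eta_i\ge1/(32n_i)$, and $\beta\ge1$ gives
\[
\eta_i\Sigma_{n_i}\gtrsim\frac{n_i^{\beta-1}}{N^\beta}\ge\frac{n_1^{\beta-1}}{N^\beta}\ge n_1^{-1-p}\ge n_1^{-2p}\ .
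\]
The theorem follows from $n_1\le2N^{\beta/(p+\beta)}$. \qed

\section{Damped Silver Stepsizes Attain the Lower Bound}\label{sec:upper}
An average includes the iterates just after each long step, where the gap may be of constant order. A guarantee at the end of a stepsize pattern says little about these iterates. We shorten the silver steps slightly, which loses only a constant factor in their sum and yields a bound on all the overshoots at once.

\begin{theorem}\label{thm:upper}
Fix $\alpha\ge0$ and $C>0$, and consider weights $\sigma\in\Delta_{N+1}$ with $\sigma_k\le C(k+1)^\alpha/N^{1+\alpha}$ for all $k$.
\begin{enumerate}
\item[(i)] If $\alpha\le0.23$, there are positive stepsizes, depending only on $N$ and $\alpha$, with $\E(\sigma,h)\lesssim N^{-2p(1+\alpha)/(p+1+\alpha)}$.
\item[(ii)] There is one infinite positive sequence $h$ with $\E(\sigma,h)\lesssim N^{-1.252}$ for all $N$ whenever $\alpha\ge0.26$.
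\end{enumerate}
\end{theorem}
This gives the upper bounds in Theorems~\ref{thm:main1} and~\ref{thm:main2}. Part (ii) also covers the average of the last half of the iterates.

\subsection{Joining Stepsize Sequences with a Remainder}
Let $f=\env\Phi$. For a run from $x_0$ to $x_n$ with nonnegative stepsizes, define its \emph{size} $P$ and \emph{slack} $V$ by
\[
P=1+\sum_{k<n}h_k,\qquad V=\sum_{k<n}\Big(2h_k(\Phi_k-\Phi_n)+h_k(2-h_k)\|g_k\|^2\Big)-(P^2-1)\|g_n\|^2\ .
\]
The empty run has $P=1$ and $V=0$. Since $g_k\in\partial\Phi(z_k)$, every point $v$ satisfies
\[
\|x_k-v\|^2-\|x_{k+1}-v\|^2\ge2h_k(\Phi_k-\Phi(v))+h_k(2-h_k)\|g_k\|^2\ .
\]
Summing this over the run and over one more unit step, from $x_n$ to $z_n$, gives
\begin{equation}\label{eq:prox}
V+2P(\Phi_n-\Phi(v))+P^2\|g_n\|^2+\|z_n-v\|^2\le\|x_0-v\|^2\ .
\end{equation}
When $\epsilon=0$, the next lemma is a form of the joining rule of~\cite{GSW,ZJ}. What we need from it is the remainder $\epsilon a^2$.

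\begin{lemma}\label{lem:join}
Consider a run ending at $x_n$ with nonnegative stepsizes $(h',1+b,h'')$, where the middle step is taken from $x_t$. Let $P',P''$ and $V',V''$ be the sizes and slacks of the two parts. Put $Q=P'+b$ and $R=P''$, so that $P=Q+R$. Suppose
\[
0\le b\le\frac R2\qquad\text{and}\qquad\epsilon:=\frac QR\left(\frac QR-\frac{2b}{R-b}\right)\ge0\ .
\]
If $a$ is the distance from $x_{t+1}$ to the segment $[z_t,z_n]$, then
\[
V\ge V'+(P/R)^2\,V''+\epsilon a^2\ .
\]
\end{lemma}
\begin{proof}
Put $d=z_t-z_n$, $\Delta=\Phi_t-\Phi_n$, $\delta=\|g_t\|^2-\|g_n\|^2$, and $U=\Delta-(R+b)\|g_n\|^2$. The definition of slack gives
\begin{equation}\label{eq:joinid}
V=V'+V''+2QU+Q(Q-2b)\delta\ .
\end{equation}
The second part starts at $x_{t+1}=z_t-bg_t$. Applying~\eqref{eq:prox} to it with $v=z_t$ and with $v=z_n$ gives
\begin{align}
V''+R^2\|g_n\|^2&\le b^2\|g_t\|^2-\|d\|^2+2R\Delta\ ,\label{eq:j1}\\
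V''+R^2\|g_n\|^2&\le\|d-bg_t\|^2\ .\label{eq:j2}
\end{align}
Convexity gives $\Delta\le\langle g_t,d\rangle$. Adding~\eqref{eq:j1} and~\eqref{eq:j2} therefore yields $(R-b)U+b^2\delta\ge V''$. Substituting this in~\eqref{eq:joinid},
\begin{equation}\label{eq:j3}
V\ge V'+\left(1+\frac{2Q}{R-b}\right)V''+\epsilon R^2\delta\ .
\end{equation}

Next let $\xi=d-(R+b)g_t$. Using $\Delta\le\langle g_t,d\rangle$ again, \eqref{eq:j1} and~\eqref{eq:j2} become
\[
V''\le R^2\delta-\|\xi\|^2-2b\langle\xi,g_t\rangle,\qquad V''\le R^2\delta+\|\xi\|^2+2R\langle\xi,g_t\rangle\ .
\]
Averaging these with weights in the ratio $R:b$ gives
\[
R^2\delta\ge V''+\frac{R-b}{R+b}\|\xi\|^2\ge V''+\tfrac13\|\xi\|^2\ .
\]
The point $z_t-\frac b{R+b}d$ lies on the segment and differs from $x_{t+1}$ by $\frac b{R+b}\xi$. Hence $a\le\|\xi\|/3$, and so $R^2\delta\ge V''+a^2$. Insert this in~\eqref{eq:j3} and use the identity $1+\frac{2Q}{R-b}+\epsilon=(P/R)^2$.
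\end{proof}

\subsection{Bounding the Overshoots within an Epoch}
Fix $m=2^\ell$ with $\ell\ge0$. Let $B_0$ be the empty sequence, let $P_i$ be the size of $B_i$, and define
\[
B_{i+1}=(B_i,\ 1+\gamma_iP_i,\ B_i),\qquad\gamma_i=(\sqrt2-1)\left(1-\frac1{(\ell-i)^2}\right),\qquad0\le i<\ell\ .
\]
The choice $\gamma_i=\sqrt2-1$ would give the silver stepsizes. Here $P_{i+1}/P_i=2+\gamma_i=\rho\,(1-\rho^{-2}(\ell-i)^{-2})$, so $\rho^i\lesssim P_i\le\rho^i$. For this join, Lemma~\ref{lem:join} has $(P/R)^2\ge4$ and
\[
\epsilon=\frac{1+\gamma_i}{1-\gamma_i}\,(\sqrt2-1-\gamma_i)(\rho+\gamma_i)\ge\frac1{(\ell-i)^2}\ .
\]
In particular, every run with stepsizes $B_i$ has nonnegative slack.

An \emph{epoch of length $m$} is a unit step followed by $B_\ell$. Number its iterates $x_0,\dots,x_m$, so that $x_1=z_0$. The \emph{slack of the epoch}, denoted $V$, is the slack of its part $B_\ell$. For $0<t<m$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $s(t)$ be the number of ones in the binary expansion of $t$. Define
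\[
t^\pm=t\pm2^{\nu(t)},\qquad a_t=\operatorname{dist}\big(x_{t+1},[z_t,z_{t^+}]\big)\ ,
\]
and set $a_0=0$. The step from $x_t$ is the middle step of a copy of $B_{\nu(t)+1}$ that ends at $x_{t^+}$. This copy lies in the second part of exactly $s(t)-1$ larger joins. Unrolling Lemma~\ref{lem:join} thus gives
\begin{equation}\label{eq:energy}
\sum_{0<t<m}\frac{4^{s(t)-1}}{(\ell-\nu(t))^2}\,a_t^2\le V\ .
\end{equation}

To turn this into a bound on objective values, we use the Lipschitz regularization
\[
\Phi^G(x)=\inf_w\ \Phi(w)+G\|x-w\|\qquad(G>0).
\]
It is convex, $G$-Lipschitz, and at most $\Phi$.

\begin{lemma}\label{lem:return}
Suppose a run of size $P$ with nonnegative slack starts within distance $a$ of a point $v$, and its last proximal point is $z$. Then $\Phi^G(z)\le\Phi^G(v)+\min\{Ga,\ a^2/P\}$.
\end{lemma}
\begin{proof}
Take any $w$ with $\Phi(w)<\infty$, let $r=\|v-w\|$, and write $\Phi^G(z)=\Phi(w)+G(r+\delta)$. It suffices to show $G\delta\le\min\{Ga,a^2/P\}$, and we may assume $\delta>0$. By the definition of $\Phi^G$, we have $\Phi(z)-\Phi(w)\ge G(r+\delta)$ and $\|z-w\|\ge r+\delta$. So~\eqref{eq:prox} at $w$ gives
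\[
2PG(r+\delta)+(r+\delta)^2\le(r+a)^2\ .
\]
Hence $\delta\le a$, which suffices when $a\ge PG$. When $a<PG$, the same inequality gives $2PG\delta\le2r(a-PG)+a^2\le a^2$.
\end{proof}

Fix $\theta=0.786$, slightly below $1/p$. We will use
\begin{equation}\label{eq:theta}
0.9994<p\theta<0.9995,\qquad\frac{1+\theta}{1-\theta}>8,\qquad2^{1-p\theta}>1.0003>1+4^{-8}\ .
\end{equation}

\begin{lemma}\label{lem:epoch}
In an epoch of length $m$ and slack $V$, let $\mu=\max\{\Phi^G(z_0),\Phi^G(z_m)\}$. Then
\[
\sum_{k=1}^m\Big(\Phi^G(x_k)-\mu-\tfrac14G^2\Big)_+\lesssim G^{1-\theta}\,m^{1-p\theta}\,V^{(1+\theta)/2}\ .
\]
\end{lemma}
\begin{proof}
For $0<u<m$, let $t=u^-$ and $c_u=G^{1-\theta}a_t^{1+\theta}P_{\nu(u)}^{-\theta}$. This is a weighted geometric mean of $Ga_t$ and $a_t^2/P_{\nu(u)}$. The run from $x_{t+1}$ to $x_u$ uses the stepsizes $B_{\nu(u)}$. So Lemma~\ref{lem:return} and convexity give
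\[
\Phi^G(z_u)\le\max\{\Phi^G(z_t),\Phi^G(z_{t^+})\}+c_u\ ,
\]
where we read $0^+=m$. Let $I_u$ be the open interval $(u^-,u^+)$. It is strictly contained in $I_{u^-}$ and in $I_{u^+}$ whenever these are defined. Downward induction on $\nu(u)$ therefore shows
\[
\Phi^G(z_u)\le\mu+\sum_{w:\,I_w\supseteq I_u}c_w\ ,
\]
and the right-hand side also bounds $\Phi^G(z_{u^+})$. As $x_{u+1}$ is within $a_u$ of $[z_u,z_{u^+}]$,
\[
\Phi^G(x_{u+1})\le\mu+\sum_{w:\,I_w\supseteq I_u}c_w+Ga_u\ .
\]
The remaining iterate $x_1=z_0$ has $\Phi^G(x_1)\le\mu$. Considering whether or not $a_u\le G/4$ shows that $Ga_u\le\frac14G^2+4G^{1-\theta}a_u^{1+\theta}$.

Now sum over $u$. Each $c_w$ is counted fewer than $2^{\nu(w)+1}$ times. For $t>0$, the indices $w$ with $w^-=t$ are $t+2^i$ with $i<\nu(t)$. Since $P_i\gtrsim2^{pi}$ and $p\theta<1$, the sum in the lemma is at most a constant times
\begin{equation}\label{eq:levels}
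G^{1-\theta}\sum_{0<t<m}2^{(1-p\theta)\nu(t)}a_t^{1+\theta}\ .
\end{equation}
Consider the indices with $\nu(t)=\ell-d$, where $1\le d\le\ell$. They have $d-1$ free binary digits, of which $s(t)-1$ are ones. So H\"older's inequality and~\eqref{eq:energy} give
\[
\sum_{\nu(t)=\ell-d}a_t^{1+\theta}\le(d^2V)^{\frac{1+\theta}2}\Big(1+4^{-\frac{1+\theta}{1-\theta}}\Big)^{(d-1)\frac{1-\theta}2}\le d^2(1+4^{-8})^d\,V^{\frac{1+\theta}2}\ .
\]
In~\eqref{eq:levels} this is multiplied by $m^{1-p\theta}2^{-(1-p\theta)d}$, and the sum over $d$ converges by~\eqref{eq:theta}.
\end{proof}

\subsection{A Guarantee for Arbitrary Weights}
Following~\cite{ZLDC}, we repeat patterns of slowly growing length. Let $m_0=1$ and $m_{j+1}\in\{m_j,2m_j\}$, and put $K_j=2^j/m_j$. \emph{Stage $j$} consists of $K_j$ epochs of length $m_j$. Running stages $0,1,2,\dots$ in order defines a positive sequence $h$, in which stage $j$ produces the iterates $x_k$ with $2^j\le k<2^{j+1}$.

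\begin{proposition}\label{prop:master}
Let $\sigma\in\Delta_{N+1}$, set $\sigma_k=0$ for $k>N$, and let $W_j=2^j\max\{\sigma_k:2^j\le k<2^{j+1}\}$. For every integer $J\ge0$,
\begin{equation}\label{eq:master}
\E(\sigma,h)\lesssim\Big(\sigma_0+\sum_{j<J}W_j\Big)^2+\sum_{j\ge J}\frac{W_j}{K_jm_j^p}+X^{2/(1+\theta)},\qquad X=\sum_{j\ge0}\frac{W_j}{m_j^{p\theta}K_j^{3(1+\theta)/2}}\ .
\end{equation}
\end{proposition}
\begin{proof}
Take an instance with $f(0)=\min f=0$ and $\|x_0\|\le1$. Let $g=\nabla f(x_\sigma)$ and $G=\|g\|$, and assume $G>0$. Let $z=x_\sigma-g$. The affine function $\Phi(z)+\langle g,\cdot-z\rangle$ lies below $\Phi$ and is $G$-Lipschitz, so it lies below $\Phi^G$. Its value at $x_\sigma$ is $f(x_\sigma)+G^2/2$. Hence
\begin{equation}\label{eq:jensen}
f(x_\sigma)+\tfrac12G^2\le\sum_k\sigma_k\Phi^G(x_k)\ .
\end{equation}

Let $T_i$ be the size of the run formed by the first $i$ epochs, with $T_0=1$. Let $V_i$ be the slack of the $i$th epoch. Appending an epoch is a join with $b=0$ and $R=T_i-T_{i-1}$. So Lemma~\ref{lem:join} and~\eqref{eq:prox} at $v=0$ show that
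\begin{equation}\label{eq:global}
\sum_i\left(\frac{T_i}{T_i-T_{i-1}}\right)^2V_i\le1\ .
\end{equation}
They also show that the proximal point after $i\ge0$ epochs has norm at most one and value $\Phi\le1/(2T_i)$.

At every epoch boundary of stage $j$, including the first, we have $T_i\gtrsim K_jm_j^p$. For $j\ge1$ this follows by counting only the steps of stage $j-1$. Each epoch of stage $j$ therefore has $\mu\lesssim\min\{G,1/(K_jm_j^p)\}$. Each also has $T_i-T_{i-1}\le m_j^p$, so~\eqref{eq:global} bounds the total slack of the stage by a constant times $K_j^{-2}$. By concavity, the mean of $V_i^{(1+\theta)/2}$ over its $K_j$ epochs is $\lesssim K_j^{-3(1+\theta)/2}$.

Apply Lemma~\ref{lem:epoch} to every epoch in~\eqref{eq:jensen}, and use $\Phi^G(x_0)\le G$. This gives
\[
f(x_\sigma)+\tfrac14G^2\lesssim G\Big(\sigma_0+\sum_{j<J}W_j\Big)+\sum_{j\ge J}\frac{W_j}{K_jm_j^p}+G^{1-\theta}X\ .
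\]
Young's inequality absorbs the powers of $G$ into the left-hand side and yields~\eqref{eq:master}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\beta=1+\alpha$. The hypothesis gives $\sigma_0\lesssim N^{-\beta}$ and $W_j\lesssim(2^j/N)^\beta$, and $W_j=0$ when $2^j>N$. Note that $3(1+\theta)/2=2.679$.

\paragraph{Known Horizon.} Choose $n=2^J$ with $n\le N^{\beta/(p+\beta)}<2n$. Then $\sigma_0\lesssim n^{-p}$ and $W_j\lesssim n^{-p}2^{\beta(j-J)}$. Take
\[
m_j=2^j\quad(j\le J),\qquad m_j=2^{J+\lfloor0.85(j-J)\rfloor}\quad(j>J).
\]
The first term of~\eqref{eq:master} is $\lesssim n^{-2p}$. The $j$th summand of the second term is $\lesssim n^{-2p}2^{(\alpha-0.85(p-1))(j-J)}$, and $0.85(p-1)>0.2308>\alpha$. The $j$th summand of $X$ is at most a constant times
\[
n^{-p(1+\theta)}\,2^{(\beta-p\theta)(j-J)}\quad(j\le J),\qquad n^{-p(1+\theta)}\,2^{(\beta-\chi)(j-J)}\quad(j>J),
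\]
where $\chi=0.85\,p\theta+0.15\cdot2.679>1.25$. Since $p\theta<\beta<\chi$, all these series decay geometrically away from $j=J$. Thus $\E(\sigma,h)\lesssim n^{-2p}$, which is (i).

\paragraph{Unknown Horizon.} Take $m_j=2^{\lfloor0.929j\rfloor}$ and $J=0$. Put
\[
\zeta=1+0.929(p-1)\in(1.2522,1.2523),\qquad\chi=0.929\,p\theta+0.071\cdot2.679\in(1.1186,1.1188).
\]
The two series in~\eqref{eq:master} have summands $\lesssim(2^j/N)^\beta2^{-\zeta j}$ and $\lesssim(2^j/N)^\beta2^{-\chi j}$. Since $\beta\ge1.26$ exceeds $\zeta$ and $\chi$, summing over $2^j\le N$ gives
\[
\E(\sigma,h)\lesssim N^{-2\beta}+N^{-\zeta}+N^{-2\chi/(1+\theta)}\ .
\]
As $2\chi/(1+\theta)>1.2526$, this proves (ii). \qed

\section{Anytime Averages Fall Short of the Silver Rate}\label{sec:ceiling}
We now prove Theorem~\ref{thm:main2}(ii). A fast rate forces some step to be a sizable fraction of the sum of all earlier steps. We make that step overshoot in a new direction, and then delay the return long enough for the average to be affected.

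\subsection{An Overshoot that Displaces the Average}
The following instance adapts the chains of~\cite{JCY,YL}. In particular, turning the trajectory just before a long step, and the way consecutive links are decoupled, are ideas of Ye and Liu~\cite{YL}. We use a simpler link with a worse constant. The turn matters here because it keeps all earlier iterates close to the place where the last link becomes active.

\begin{lemma}\label{lem:chain}
Let $h\in[0,\infty)^M$, $\sigma\in\Delta_{M+1}$, and $-1=t_0<t_1<\dots<t_r<t_{r+1}=M$ with $r\ge1$. Put $b_i=h_{t_i}$, $S_i=\sum_{t_{i-1}<k<t_i}h_k$, and $\Sigma=\sum_{k>t_r}\sigma_k$. If $b_1,\dots,b_r\ge96$ and $b_r\Sigma\ge384$, then
\[
\E(\sigma,h)\ge\frac{\Sigma}{96}\,\min\left\{\frac\Sigma4,\frac1{2+S_{r+1}}\right\}\prod_{i=1}^r\left(\frac{b_i}{48+8S_i}\right)^2 .
\]
\end{lemma}
\begin{proof}
Let $\phi$ be the one-sided Huber function, with $\phi(0)=0$ and $\phi'(u)=\min\{1,u_+\}$. Define
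\[
\Gamma(w,y)=\phi\big(w-y+\phi(w+y-1)\big)\ .
\]
This function is convex and nonnegative. It is $6$-smooth, since the argument of the outer $\phi$ is $2$-Lipschitz and $2$-smooth. It vanishes, together with its gradient, when $w\le0$ and $y=0$. Moreover, $\partial_y\Gamma=0$ whenever $y\ge2$: if $w+y\ge2$ the argument has zero derivative in $y$, and otherwise the argument is negative.

For positive $s_1,\dots,s_{r+1}$ chosen below, put $\ell_1=0$ and $\ell_{i+1}=2s_i$, and let
\[
f(w_1,\dots,w_{r+1})=\frac1{12}\sum_{i=1}^rs_i^2\,\Gamma\left(\frac{w_i-\ell_i}{s_i},\frac{w_{i+1}}{s_i}\right)+\frac{s_{r+1}^2}{12}\,\phi\left(\frac{w_{r+1}-\ell_{r+1}}{s_{r+1}}\right).
\]
Each coordinate occurs in at most two terms, so $f$ is $1$-smooth. It has minimum $f(0)=0$. We start at $(1,0,\dots,0)$.

Suppose that at iterate $t_{i-1}+1$ we have $w_i=\ell_i+a_i$ with $a_i>0$, and that all later coordinates have been zero so far. This holds for $i=1$ with $a_1=1$. For $i\le r$, choose $s_i=a_i/(1+S_i/6)$. As long as $w_i\ge\ell_i$ and $w_{i+1}\le\ell_{i+1}$, only the $i$th term moves $w_i$ and $w_{i+1}$, and the later coordinates stay zero. Put
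\[
u=\frac{w_i-\ell_i-w_{i+1}}{s_i},\qquad v=\frac{w_i-\ell_i+w_{i+1}}{s_i}\ .
\]
While $u\ge1$, step $k$ acts by
\[
u\leftarrow u-\frac{h_k}6,\qquad v\leftarrow v-\frac{h_k}6\,\phi'(v-1)\ .
\]
Both start at $1+S_i/6$. So $v\ge u\ge1$ through iterate $t_i$, where $u=1$. Each step increases $v-u$ by at most $\frac{h_k}6(2-u)_+$, with $u$ evaluated before the step. Hence $v-u\le\int_1^\infty(2-u)_+\,du=1/2$ through iterate $t_i$. That is, $0\le w_{i+1}\le s_i/4$, and by induction on $k$ the conditions above remain in force.

At iterate $t_i$ we have $\phi'(v-1)\le1/2$, so the step $b_i$ leaves $w_{i+1}\ge s_ib_i/24$. Since $b_i\ge96$, the induction continues with
\[
a_{i+1}\ge\frac{s_ib_i}{48}=\frac{a_ib_i}{48+8S_i}\qquad\text{and}\qquad\ell_{i+1}\le\frac{96\,a_{i+1}}{b_i}\ .
\]

Finally, let $a=a_{r+1}$ and $s_{r+1}=a\min\{\Sigma/4,1/(2+S_{r+1})\}$. The remaining steps lower $w_{r+1}$ by at most $s_{r+1}S_{r+1}/12\le a/2$. So $w_{r+1}\ge\ell_{r+1}+a/2$ at all iterates after $t_r$, and $w_{r+1}\ge0$ at the others. Since $\ell_{r+1}\le a\Sigma/4$, the average has $w_{r+1}-\ell_{r+1}\ge a\Sigma/4\ge s_{r+1}$. Using $\phi(u)\ge u/2$ for $u\ge1$, its gap is at least $s_{r+1}a\Sigma/96$.
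\end{proof}

\subsection{Proof of Theorem~\ref{thm:main2}(ii)}
Suppose that $\E_N^\alpha(h)=O(N^{-e})$ with $e>q^2$. Decreasing $e$, we may assume $e<p$. In this proof, constants may depend on the fixed sequence $h$.

\paragraph{The Stepsizes are Polynomially Bounded.} Let $\bar x_k$ be the average at time $k$, and let $Z_k=\sum_{i\le k}(i+1)^\alpha$. Then $(k+1)^\alpha x_k=Z_k\bar x_k-Z_{k-1}\bar x_{k-1}$. Consider an instance with initial distance at most $D$, whose gap is at least $\|x\|^2/(2\kappa)$ for some block $x$ of its variables. All its averages have gap $\lesssim D^2$. Hence this block satisfies
\begin{equation}\label{eq:stable}
\|x_k\|\lesssim(k+1)\sqrt\kappa\,D\ .
\end{equation}
For $k\ge1$ and $\kappa=(k+1)^p$, Theorem~\ref{thm:JH}(b) gives a strongly convex instance with $D=1$ and $\|g_k\|\gtrsim1/\kappa$. Since $h_k\|g_k\|\le\|x_k\|+\|x_{k+1}\|$, we obtain $h_k\lesssim k^{1+3p/2}\le k^3$.

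\paragraph{Every Interval has Few Long Steps.} We claim that for every interval of indices $I\subseteq[0,2N)$ and every $2\le\lambda\le N^4$,
\begin{equation}\label{eq:count}
\#\{k\in I:h_k\ge\lambda\}\lesssim|I|\lambda^{-1/p}+\log N\ .
\end{equation}
Let $t$ be the first index counted, and let $h'$ consist of the numbers $h_k/2$ for $k\in I$ with $k>t$. Take any $1$-smooth, $1/\lambda$-strongly convex $f$ with $f(0)=\min f=0$, and any $\|x_0\|=1$. Write $f/2=\env\Phi$. Run $h$ on the envelope of $\max\{\Phi(x),y\}$ from $(x_0,y_0)$, where $y_0=h_0+\dots+h_t\lesssim N^4$.

By (E2), $\Phi(x_0)\le1/2$. So by (E1), the gradient at $(x_0,y)$ is $(0,1)$ whenever $y\ge2$. Since $h_t\ge2$, iterate $t+1$ equals $(x_0,0)$. From there, (E1) shows that $y$ stays zero and that, for the rest of $I$, the variable $x$ follows gradient descent on $f$ with stepsizes $h'$. The envelope is at least $f(x)/2$, so~\eqref{eq:stable} gives $A_\lambda(h')\lesssim N^7$.

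A sequence $B_\ell$ of size $P\ge2\lambda$ halves the distance to the minimizer on this class of functions. Indeed, strong convexity and~\eqref{eq:prox} give $\|x_n\|\le\lambda\|g_n\|\le\lambda\|x_0\|/P$. Such a sequence exists with $O(\lambda^{1/p})$ steps. Appending $O(\log N)$ copies of it to $h'$ makes $A_\lambda<1$. Theorem~\ref{thm:JH}(c) at the threshold $\lambda/2$ now gives~\eqref{eq:count}.

Integrating~\eqref{eq:count} in $\lambda$ shows that for $2\le\Lambda\le N^4$,
\begin{equation}\label{eq:mass}
\sum_{k\in I}\min\{h_k,\Lambda\}\lesssim|I|\Lambda^{1-1/p}+\Lambda\log N\ .
\end{equation}

\paragraph{Some Step is Very Long.} Let $H=\sum_{k<N}h_k$. On the Huber instance of~\cite[Section 3]{LG}, every average has gap at least $1/(4H+2)$. So $H\gtrsim N^e$, and the stepsizes are unbounded. As in~\cite{TFZH}, we restrict attention to the infinitely many $N$ for which $b=h_{N-1}$ is the largest step so far, and we take $N$ large.

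By~\eqref{eq:mass}, $H\lesssim Nb^{1-1/p}+b\log N$. So either $b/H\gtrsim(H/N^p)^{1/(p-1)}$ or $b/H\gtrsim1/\log N$. In both cases,
\begin{equation}\label{eq:long}
b/H\gtrsim N^{-\omega},\qquad\text{where }\omega=\frac{p-e}{p-1}\in(0,0.07).
\end{equation}
In particular, $b\gtrsim N$.

\paragraph{The Return from this Step is Slow.} Fix $0<\delta<0.1$, and let constants depend on $\delta$. Put $j=\lceil N^{1/(1+p)}\rceil$, $I=[N,N+j)$, and $\Lambda_0=j^pN^\delta$. Let $S(\Lambda)$ be the sum of the steps in $I$ that are smaller than $\Lambda$. By~\eqref{eq:mass},
\[
\int_{\Lambda_0}^\infty\frac{S(\Lambda)}{\Lambda}\,\frac{d\Lambda}{\Lambda}=\sum_{k\in I}\frac{\min\{h_k,\Lambda_0\}}{\Lambda_0}\lesssim\log N\ .
\]
Hence some $\Lambda\in[\Lambda_0,N^\delta\Lambda_0]$ has $S(\Lambda)\lesssim\Lambda$.

Let $t_1=N-1$. Let $t_2<t_3<\cdots$ list the indices in $I$ with $h_k\ge\Lambda$, followed by $N+j$. By~\eqref{eq:count}, this list has $O(\log N)$ entries, so some $r$ has $t_{r+1}-t_r\gtrsim j/\log N$. We apply Lemma~\ref{lem:chain} at the horizon $M=t_{r+1}\in[N,2N]$. The weights are nondecreasing, so
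\[
\Sigma\ge\frac{M-t_r}{M+1}\gtrsim\frac{j}{N\log N}\ge\frac{j^{-p}}{\log N}\ .
\]
Every $b_i$ is at least $\Lambda_0$, so the hypotheses of the lemma hold for large $N$. Also $S_{r+1}\le S(\Lambda)\lesssim j^pN^{2\delta}$. Finally, $b_1/(48+8S_1)\gtrsim N^{-\omega}$ by~\eqref{eq:long}, and
\[
\prod_{i=2}^r\frac{b_i}{48+8S_i}\ge\exp\left(-\sum_{i=2}^r\frac{48+8S_i}{\Lambda}\right)\ge\exp\left(-\frac{48r+8S(\Lambda)}{\Lambda}\right)\gtrsim1\ .
\]
Since $j^{2p}\lesssim N^q$, the lemma gives
\[
N^{-e}\gtrsim\E_M^\alpha(h)\gtrsim N^{-q-2\omega-3\delta}\ .
\]
This holds for arbitrarily large $N$ and every small $\delta$, so $e\le q+2(p-e)/(p-1)$. Rearranging gives $e\le q^2$, a contradiction. \qed

\subsection{Remarks on the Remaining Gaps}
Theorem~\ref{thm:main2} does not determine the anytime exponent exactly, and its second part uses nonnegativity of the stepsizes. At a known horizon, Theorem~\ref{thm:lower} holds for every $\alpha\ge0$, but we have matched it only for $\alpha\le0.23$. In particular, the optimal rate of the linearly weighted average at a known horizon remains open. All our results concern the objective gap, and we have made no attempt to optimize the constant factors.

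\end{document}
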